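\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{\huge Vanilla Policy Gradient Methods:\\ The Curse of Dimensionality\\ for Every Architecture}
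\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Natural policy gradient finds a near-optimal policy in polynomial time when the action-value functions are realizable and the states are well covered. It has been unclear whether a suitable network gives vanilla policy gradient the same guarantee. We prove that none does. Our lower bound covers every method that observes the expected total reward and its gradients up to an exponentially small error, which may be independent Gaussian noise. The width, depth, output layer, initialization, and optimizer are arbitrary. On two-action problems with $d$-dimensional states, quadratic action-value functions, and no distribution shift, such a method needs $\eps^{-\Omega(d)}$ iterations or accuracy $\eps^{\Omega(d)}$ to be $\eps$-optimal, for all inverse-polynomially small $\eps$. Otherwise it gains almost nothing over the uniform policy. Discretizing the state space matches the bound up to the constant in the exponent, whereas one natural gradient step on a two-layer network solves the same problems with polynomial resources. With a polynomial horizon, the failure grows to nearly the whole range of values. For two-layer ReLU softmax policies, we also show that exact gradient ascent and REINFORCE can fail permanently, with high probability and at every large width.
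\end{abstract}

\section{Introduction}

Policy gradient methods \citep{williams1992,sutton2000} treat reinforcement learning as the maximization of the expected total reward $J$ over a parameterized class of policies. Vanilla policy gradient follows the gradient of $J$. Natural policy gradient \citep{kakade2002} first multiplies it by the inverse of the Fisher information matrix. Since both optimize the same objective, the difference between them is commonly regarded as one of conditioning.

Their theory under function approximation is nevertheless uneven. \citet{wang2019} study both methods with overparameterized two-layer networks. For natural policy gradient, their main assumptions are that the action-value functions belong to a kernel class and that concentrability coefficients are bounded. For vanilla policy gradient, they obtain a stationary point, whose optimality rests on a further condition: a function built from density ratios between the optimal policy and the policy that was found must also belong to the kernel class. Later counterexamples show that particular softmax parameterizations are slow or get stuck \citep{li2021,mei2023,lin2025,huang2026}. They leave the main question open. Given realizable action values and good coverage, is there \emph{any} architecture with which vanilla policy gradient converges globally at a polynomial rate?

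We answer this question in the negative, and the obstruction is one of information. The objective $J$ sees the state distribution only after it has been multiplied by the reward. We construct a family of problems for which these products are almost indistinguishable, although the optimal policies differ. The Fisher information matrix sees the state distribution itself, and this makes the same problems easy. In detail, we prove the following.
\begin{itemize}
\item For every architecture and optimizer, learning from $J$ and its gradients suffers from the curse of dimensionality, even in contextual bandits with quadratic rewards (Theorem~\ref{thm:main}). The exponent is tight up to a constant factor (Corollary~\ref{cor:tight}), and neural natural policy gradient is exponentially more efficient (Proposition~\ref{prop:npg}).
\item In a Markov decision process (MDP) with rewards in $[0,1]$, linear action-value functions, and polynomial horizon and coverage, these methods stay at value $o(1)$ for exponentially many iterations, while the optimal value is $1-o(1)$ (Theorem~\ref{thm:mdp}).
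\item These two results need a small error in the gradient. For the network of \citet{wang2019}, we give a separate example that needs none. Exact gradient ascent and REINFORCE both fail on it forever (Theorem~\ref{thm:forever}).
\end{itemize}

\vspace{4pt}
\noindent{\bf Related Work.}
In the tabular setting, softmax policy gradient converges globally \citep{agarwal2021,mei2020a}, but may take exponential time \citep{li2021,huang2026}. That slowness depends on the parameterization. Under good coverage, projected gradient ascent on the action probabilities has a polynomial rate \citep{agarwal2021}, and other output layers have been proposed as remedies \citep{mei2020b,labbi2026}. For log-linear policies in bandits, \citet{mei2023} and \citet{lin2025} give sufficient conditions for convergence and examples of failure with fixed features. \citet{schaul2019} describe plateaus caused by interference between states, a mechanism related to Theorem~\ref{thm:forever}.

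Positive results for vanilla policy gradient beyond tables assume closure of the policy class under policy improvement \citep{bhandari2019}, add entropy regularization \citep{agazzi2020,chen2026}, or conclude stationarity \citep{lam2024}. Natural gradient and proximal methods have polynomial guarantees under realizability and coverage \citep{wang2019,liu2019,agarwal2021}. The statistical lower bounds of \citet{du2020} hold for all algorithms, so they do not separate the two families. To our knowledge, ours is the first exponential separation that holds for all policy parameterizations.

Our technique comes from learning theory. In a bandit, a policy gradient is a correlational statistical query \citep{kearns1998,bshouty2002}. The closest earlier result is due to \citet{feldman2011}. He proves a quasi-polynomial lower bound for learning conjunctions with such queries under an unknown distribution, and shows that nonlinear losses circumvent it. We take from that work the idea of choosing the distribution together with the target, so that their product hides the target. Hiding a direction by matching moments is due to \citet{dks2017}, and \citet{dk2022} combine it with sign constraints and polynomial thresholds to study Massart noise. The comparison of gradient methods with a run that ignores the target follows \citet{shalev2017} and \citet{abbe2020}. Our new ingredient is Lemma~\ref{lem:profile}. It matches a number of moments that is polynomial in $1/\eps$ while obeying the signs of a single quadratic. This gives an exponential bound for an exactly realizable reward.

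\vspace{4pt}
\noindent{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The uniform probability measure on the unit sphere $\Sph\subset\RR^d$ is $\omega$. We set $\sig(y)=1/(1+e^{-y})$ and write $\poly(d)$ for a quantity bounded by a fixed polynomial in $d$. All functions are measurable.

\section{Background}

\noindent{\bf Reinforcement Learning.}
We consider MDPs with state space $\cS$, actions $a\in\{-1,1\}$, reward $r$ with $|r|\le1$, initial state distribution $\zeta$, and discount factor $\gamma\in[0,1)$. The expected total reward of a stationary policy $\pi$ is
\[
J(\pi)=(1-\gamma)\,\EE\Bigl[\sum_{t\ge0}\gamma^t r(S_t,A_t)\Bigr],
\]
and $J^*$ is its maximum over all policies. The action-value function $Q^\pi(s,a)$ is the same expression conditioned on $(S_0,A_0)=(s,a)$. The state visitation measure is $\nu_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\PP(S_t\in\cdot)$. A policy is determined by its mean action $h_\pi(s)=\pi(1\,|\,s)-\pi(-1\,|\,s)\in[-1,1]$.

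\vspace{4pt}
\noindent{\bf Policy Gradient Methods.}
For a bounded function $f\colon\cS\to\RR^p$, let
\begin{equation}\label{eq:D}
D(\pi,f)=\frac{1}{2(1-\gamma)}\,\EE_{s\sim\nu_\pi}\Bigl[\bigl(Q^\pi(s,1)-Q^\pi(s,-1)\bigr)f(s)\Bigr].
\end{equation}
By the policy gradient theorem \citep{sutton2000}, this is the derivative of $J$ when $h_\pi$ moves in the direction $f$. Hence $\nabla_\theta J(\pi_\theta)=D(\pi_\theta,\nabla_\theta h_{\pi_\theta})$ for a parameterized policy $\pi_\theta$. Natural policy gradient also uses the Fisher information matrix
\[
F(\theta)=\EE_{s\sim\nu_{\pi_\theta},\,a\sim\pi_\theta(\cdot\,|\,s)}\bigl[\nabla_\theta\log\pi_\theta(a\,|\,s)\,\nabla_\theta\log\pi_\theta(a\,|\,s)^\top\bigr].
\]

\section{Neural Policy Gradient Methods}

We first fix a network and a class of problems that it can represent. We then define the class of methods to which the lower bound applies.

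\subsection{Overparameterized Neural Policy}\label{sec:net}

For $s\in\Sph$, let $x(s,1)=(s,0)$ and $x(s,-1)=(0,s)$, which are unit vectors in $\RR^{2d}$. The policy of \citet{wang2019} is proportional to
\[
\exp\Bigl(\frac{\beta}{\sqrt m}\sum_{j=1}^m b_j\relu\bigl(w_j^\top x(s,a)\bigr)\Bigr),
\]
where the signs $b_j$ are fixed, the weights $W=(w_j)_{j\le m}$ are trained, and $\beta$ is the inverse temperature. Write $w_j=(u_j,u_j')$ if $b_j=1$ and $w_j=(u'_j,u_j)$ otherwise. Then
\begin{equation}\label{eq:net}
\pi_{W,\beta}(a\,|\,s)=\sig\bigl(\beta a\,y(s;W)\bigr),\qquad
y(s;W)=\frac1{\sqrt m}\sum_{j=1}^m\bigl[\relu(u_j^\top s)-\relu(u_j'^\top s)\bigr].
\end{equation}
Gradients are computed with $\relu'(z)=\ind\{z>0\}$.

\begin{definition}[Quadratic Bandit]\label{def:bandit}
A quadratic bandit is an MDP with $\cS=\Sph$ and reward $r(s,a)=a\rho(s)$, where $\rho(s)=s^\top Ms$ and $\|M\|\le1$. Each new state is drawn from $\zeta$, independently of the past. Both $M$ and $\zeta$ are unknown to the learner.
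\end{definition}

These problems have no distribution shift, since $\nu_\pi=\zeta$ for all $\pi$. They are also realizable. Indeed, for a unit vector $x\in\RR^k$ and a centered isotropic Gaussian vector $w$, symmetry gives
\begin{equation}\label{eq:kappa}
\EE\bigl[\ind\{w^\top x>0\}\,w/\|w\|\bigr]=\kappa_k x,\qquad \kappa_k\ge(2\pi k)^{-1/2}\ge 1/(3\sqrt k).
\end{equation}
The inequality holds because $(2\pi)^{-1/2}=\EE\relu(w^\top x)=\kappa_k\EE\|w\|$ for standard Gaussian $w$. Now $Q^\pi=(1-\gamma)r+\gamma J(\pi)$ equals $x^\top M'x$ at $x=x(s,a)$, for a matrix with $\|M'\|\le1$. Therefore $Q^\pi=\EE[\ind\{w^\top x>0\}\,x^\top\iota(w)]$ with $\iota(w)=M'w/(\kappa_{2d}\|w\|)$. So every $Q^\pi$ lies in the class $\mathcal F_{R,\infty}$ of \citet{wang2019} with $R=6d$, when their offset $f_0$ is taken to be zero.

In a quadratic bandit, \eqref{eq:D} simplifies. With the signed measure $\mu=\rho\,\zeta$, we have
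\begin{equation}\label{eq:mu}
J(\pi)=\int h_\pi\ud\mu,\qquad D(\pi,f)=\int f\ud\mu,\qquad J^*=\int|\rho|\ud\zeta .
\end{equation}
The uniform policy has $J=0$.

\subsection{Policy Gradient Methods with Arbitrary Architectures}\label{sec:oracle}

\begin{definition}[Return-Based Method]\label{def:method}
A return-based method is a possibly randomized procedure that runs for $T$ rounds. In round $t$, it uses the earlier answers to choose a policy $\pi_t$, a dimension $p_t$, and a function $f_t\colon\cS\to\RR^{p_t}$ with $\sup_s\|f_t(s)\|\le1$. It receives an approximation of
\[
\val(\pi_t,f_t)=\bigl(J(\pi_t),D(\pi_t,f_t)\bigr)\in\RR^{1+p_t}.
\]
A \emph{bounded-error oracle} of accuracy $\tau$ may return any vector within distance $\tau$ of this value. The \emph{Gaussian oracle} of accuracy $\tau$ returns $\val(\pi_t,f_t)+\tau\xi_t$, where $\xi_t$ is a fresh standard Gaussian vector. The output of the method is one of $\pi_1,\dots,\pi_T$.
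\end{definition}

Consider any differentiable parameterization, and let $L$ bound $\|\nabla_\theta h_{\pi_\theta}(s)\|$ at the current parameter. The choice $f=\nabla_\theta h_{\pi_\theta}/L$ returns the policy gradient with accuracy $L\tau$. Thus Definition~\ref{def:method} covers networks of any width and depth, with any output layer and initialization. It covers any update computed from the answers, including momentum, Adam, weight decay, projection, line search, and restarts. It also covers zeroth-order search and, in a bandit, derivatives of every order, by \eqref{eq:mu}. Computation is unrestricted, and the architecture may change between rounds.

The definition excludes quantities that average over states without weighting them by an action value. Examples are the Fisher information matrix, an entropy bonus, and a Kullback--Leibler (KL) penalty. It also excludes access to individual samples. Some restriction of this kind is needed in a statement about all architectures, because specially designed networks can recover samples from precise minibatch gradients and run other learning algorithms on them \citep{abbe2020,abbe2021}.

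\section{Main Results}

We state the lower bounds in \S\ref{sec:pg} and contrast them with natural policy gradient in \S\ref{sec:npg}.

\subsection{Neural Policy Gradient}\label{sec:pg}

For integers $d\ge3$ and $n\ge2d$, set
\begin{equation}\label{eq:param}
\eps_n=\frac1{48n^4},\qquad N=\Bigl(\frac nd\Bigr)^{d-2}.
\end{equation}

\begin{theorem}[Lower Bound for Every Architecture]\label{thm:main}
There is a family of quadratic bandits, indexed by $v\in\Sph$, with the following properties. All of them have the same optimal value $J^*\ge\eps_n$, and their state distributions have densities at most $1/\eps_n$ with respect to $\omega$. If $v\sim\omega$, then every return-based method satisfies
\begin{equation}\label{eq:main}
\PP\Bigl(\max_{t\le T}J(\pi_t)>\frac4n\,J^*\Bigr)\le\frac1\tau\sqrt{\frac{2T}N}+\frac{Tn^2}{\eps_n^2N}.
\end{equation}
This holds for the Gaussian oracle and for a suitable bounded-error oracle.

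Suppose that the Gaussian answers carry additional errors $e_t$, where $\xi_t$ is independent of $e_t$ and of the past. Then \eqref{eq:main} holds after adding $(\sum_{t\le T}\EE\|e_t\|^2)^{1/2}/(2\tau)$ to its right-hand side.
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:main}.
\end{proof}

The method may know the whole family, and the bound does not involve the number of parameters. Since the uniform policy has value zero, \eqref{eq:main} says that no iterate obtains more than a $4/n$ fraction of the available improvement. Already for $n=2d$, the optimal value is at least of order $d^{-4}$ while $N=2^{d-2}$.

The last statement of the theorem allows for sampling and critic errors. For example, suppose that $\|\nabla_\theta\log\pi_\theta\|\le L$. Averaging $r$ and $r\nabla_\theta\log\pi_\theta/L$ over $B$ samples gives $\EE\|e_t\|^2\le2/B$. Hence the lower bound applies to minibatch training with added noise of any level $\tau\gg\sqrt{T/B}$.

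The next corollary identifies the order of the exponent.

\begin{corollary}[Curse of Dimensionality]\label{cor:tight}
Let $d\ge50$ and $0<\eps\le d^{-9}$. The following hold for both types of oracle.
\begin{enumerate}
\item[(i)] Let $T\le\eps^{-d/40}$ and $\tau\ge\eps^{d/40}$. For every return-based method, there are a quadratic bandit with $J^*\ge\eps$ and an oracle of accuracy $\tau$ such that $\max_{t\le T}J(\pi_t)\le4J^*/d^2$ with probability at least $1-3\sqrt\eps$.
\item[(ii)] If $\tau\le(\eps/48)^{d+1}$, a return-based method that discretizes the sphere achieves $\EE[J^*-J(\pi_2)]\le\eps$ on every quadratic bandit.
\end{enumerate}
\end{corollary}
\begin{proof}
The proof is in \S\ref{pf:tight}.
\end{proof}

An answer of accuracy $\tau$ corresponds to averaging $\tau^{-2}$ answers with unit noise, so $T/\tau^2$ is the natural measure of cost. By Corollary~\ref{cor:tight}, the optimal cost is $\eps^{-\Theta(d)}$. Up to the constant in the exponent, no architecture improves on a lookup table. In particular, realizability and coverage alone cannot give a bound of the form $\poly(d)\,T^{-\alpha}$, with a fixed $\alpha>0$, at inverse-polynomial accuracy. This is consistent with \citet{wang2019}, and shows that their additional condition for vanilla policy gradient cannot simply be dropped.

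The loss in Theorem~\ref{thm:main} is nearly all of $J^*$, but $J^*$ itself is small. A polynomial horizon makes the loss large in absolute terms.

\begin{theorem}[Lower Bound at Constant Accuracy]\label{thm:mdp}
For every $d\ge3$, there is a family of two-action MDPs, indexed by $v\in\Sph$, such that
\begin{enumerate}
\item[(a)] the rewards lie in $\{0,1\}$, $(1-\gamma)^{-1}\le\poly(d)$, and $J^*\ge1-d^{-1/2}$;
\item[(b)] every $Q^\pi$ is linear in one known feature map, where the dimension, the feature norms, and the coefficient norms are at most $\poly(d)$;
\item[(c)] every $\nu_\pi$ has density at most $\poly(d)$ with respect to the initial state distribution.
\end{enumerate}
If $v\sim\omega$, $T\le2^{d/4}$, and $\tau\ge2^{-d/4}$, then every return-based method satisfies
\[
\PP\Bigl(\max_{t\le T}J(\pi_t)>13\,d^{-1/2}\Bigr)\le\poly(d)\,2^{-d/8},
\]
for the Gaussian oracle and for a suitable bounded-error oracle.
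\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:mdp}.
\end{proof}

The preceding results do not cover exact gradients or minibatch gradients without added noise. We now treat both for the network \eqref{eq:net} with $\beta=1$. Let $\gamma=0$, so that $Q^\pi=r$, and consider the projection-free update
\begin{equation}\label{eq:sgd}
W_{t+1}=W_t+\eta_t\,\hat g_t,\qquad 0<\eta_t\le1,\qquad \textstyle\sum_t\eta_t=\infty,
\end{equation}
with deterministic step sizes. Here $\hat g_t$ is either the exact policy gradient or the average of $r(s,a)\nabla_W\log\pi_{W_t,1}(a\,|\,s)$ over any number of fresh on-policy samples. The entries of $W_0$ are independent $N(0,\varsigma^2/(2d))$ variables with $m^{-1/2}\le\varsigma\le1$. The choice $\varsigma=1$ is that of \citet{wang2019}. By homogeneity, $\varsigma=m^{-1/2}$ is the mean-field scaling.

\begin{theorem}[Permanent Failure at Every Large Width]\label{thm:forever}
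For every $\delta\in(0,1)$, there are an integer $m_0$ and a contextual bandit on $256$ linearly independent unit vectors in $\RR^{256}$ with the following property. One state $s_0$ has probability $1/2$, and $-1$ is its unique optimal action. For all $m\ge m_0$ and all choices of $\varsigma$, step sizes, and batch sizes as above,
\[
\PP\Bigl(\lim_{t\to\infty}\pi_{W_t,1}(-1\,|\,s_0)=0\Bigr)\ge1-\delta .
\]
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:forever}.
\end{proof}

By linear independence, the reward in this example is linear in $x(s,a)$. The network can approach the optimal policy, since $u_1'=-u_1$ realizes any linear function $y$. The proof does not linearize the network, and it holds for all times.

\subsection{Neural Natural Policy Gradient}\label{sec:npg}

We return to quadratic bandits and add the Fisher information matrix. Initialize $u_j'=u_j\sim N(0,I_d/(2d))$, independently over $j$, so that the initial policy is uniform. Let $F$ and $g$ be the Fisher information matrix and the policy gradient of $\pi_{W,1}$ at $W_0$. Given estimates $\hat F$ and $\hat g$, take the constrained natural gradient step
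\begin{equation}\label{eq:npg}
W_1=W_0+\hat\Delta,\qquad \hat\Delta\in\operatorname*{argmin}_{\|\Delta\|\le3\sqrt d}\bigl(\Delta^\top\hat F\Delta-\Delta^\top\hat g\bigr).
\end{equation}

\begin{proposition}[Global Optimality in One Step]\label{prop:npg}
Suppose that $\EE\max\{\|\hat F-F\|,\|\hat g-g\|\}\le\tau$. On every quadratic bandit and for every $\beta>0$,
\[
\EE\bigl[J^*-J(\pi_{W_1,\beta})\bigr]\le56\,d\,m^{-1/6}+48\sqrt{d\tau}+2/\beta .
\]
\end{proposition}
\begin{proof}
The proof is in \S\ref{pf:npg}. It is the standard argument based on compatible function approximation \citep{kakade2002,wang2019,agarwal2021}.
\end{proof}

Averages over $B$ samples give $\tau=O(B^{-1/2})$. So polynomial width, accuracy, and sample size suffice on the very instances of Theorem~\ref{thm:main}. Definition~\ref{def:method} already permits every preconditioner that can be computed from derivatives of $J$. The advantage of the Fisher information matrix therefore comes from the information that it carries about the state distribution.

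\section{Proof of Main Results}

Theorems~\ref{thm:main} and~\ref{thm:mdp} both compare the actual run with a run whose answers do not depend on $v$. The following lemma is the usual form of this comparison.

\begin{lemma}[Comparison with a Reference Run]\label{lem:compare}
Let $\val_v$ be the query value in instance $v\sim\omega$, and let $\cG_v$ be a set of policies. Suppose that there is a function $\val_0$, not depending on $v$, such that every fixed query $(\pi,f)$ satisfies
\[
\EE_v\|\val_v(\pi,f)-\val_0(\pi,f)\|^2\le\sigma^2,\qquad \PP_v(\pi\in\cG_v)\le\alpha .
\]
Then $\PP(\pi_t\in\cG_v\text{ for some }t\le T)\le\sigma\sqrt T/\tau+T\alpha$, for the Gaussian oracle and for a suitable bounded-error oracle. Additional errors $e_t$ as in Theorem~\ref{thm:main} add at most $(\sum_t\EE\|e_t\|^2)^{1/2}/(2\tau)$.
\end{lemma}
\begin{proof}
In the reference run, the answers are $\val_0$ in the bounded-error case and $\val_0+\tau\xi_t$ in the Gaussian case. Its queries are independent of $v$. Hence it visits $\cG_v$ with probability at most $T\alpha$.

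Let the bounded-error oracle answer $\val_0$ whenever that is allowed, and $\val_v$ otherwise. Give both runs the same internal randomness. They agree unless some query of the reference run has $\|\val_v-\val_0\|>\tau$. By Markov's inequality, this has probability at most $\min\{1,T\sigma^2/\tau^2\}\le\sigma\sqrt T/\tau$.

For the Gaussian oracle, let $P_0$ and $P_v$ be the laws of the reference run and the actual run. The chain rule gives
\[
\EE_v\,\mathrm{KL}(P_0\,\|\,P_v)=\frac1{2\tau^2}\sum_{t\le T}\EE_{P_0}\EE_v\|\val_v(\pi_t,f_t)-\val_0(\pi_t,f_t)\|^2\le\frac{T\sigma^2}{2\tau^2}.
\]
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\sigma\sqrt T/(2\tau)$. Finally, let $\tilde P_v$ be the law of the run with additional errors. The chain rule and convexity of the KL divergence give $\EE_v\,\mathrm{KL}(\tilde P_v\,\|\,P_v)\le\sum_t\EE\|e_t\|^2/(2\tau^2)$. Pinsker's inequality yields the last claim.
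\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

In instance $v$, action $-1$ will be optimal on a thin band around the equator orthogonal to $v$, and action $1$ elsewhere. Most of the probability lies on the two sides of one edge of this band. The remaining probability is arranged so that $\mu=\rho\,\zeta$ has the same low-degree moments as a multiple of $\omega$.

Let $\varphi_v(s)=\arcsin(v^\top s)$ be the latitude of $s$. Under $s\sim\omega$, it has density $w(\varphi)=c_d\cos^{d-2}\varphi$ on $[-\pi/2,\pi/2]$. Since $\cos^{d-2}\varphi\le\cos\varphi$, we have $c_d\ge1/2$. Integrals in $\varphi$ are over this interval unless a domain is shown. Set
\[
\vartheta=\frac1{16n},\qquad b=\frac1{n^3},\qquad \lambda=\frac{n^4}2,\qquad \varrho(\varphi)=\sin^2\varphi-\sin^2\vartheta,
\]
and define
\[
C=[-2\vartheta,2\vartheta],\quad O=[-\pi/2,\pi/2]\setminus C,\quad I_-=[\vartheta-2b,\vartheta-b],\quad I_+=[\vartheta+b,\vartheta+2b].
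\]
As $n\ge6$, we have $2b\le\vartheta$, so $I_\pm\subset[0,2\vartheta]$. The function $\varrho$ is negative on $I_-$ and positive on $I_+\cup O$.

\begin{lemma}[Moment Matching with Prescribed Signs]\label{lem:profile}
There is a function $q$ with $q=\lambda(\ind_{I_+}-\ind_{I_-})$ on $C$ and $0\le q\le2$ on $O$, such that
\begin{equation}\label{eq:match}
\int\bigl(q(\varphi)-1\bigr)\,p(\sin\varphi)\,w(\varphi)\ud\varphi=0
\end{equation}
for every real polynomial $p$ of degree less than $n-d$.
\end{lemma}
\begin{proof}
For such a $p$, let $P(\varphi)=c_d\,p(\sin\varphi)\cos^{d-2}\varphi$ and $\|P\|_1=\int|P|$. Then $P$ is a trigonometric polynomial of degree less than $n$. Since $|P(\pi-\varphi)|=|P(\varphi)|$, the integral of $|P|$ over a full period is $2\|P\|_1$. Each complex Fourier coefficient of $P$ is therefore at most $\|P\|_1/\pi$ in modulus. Summing over the frequencies gives
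\[
\sup|P|\le\frac{2n-1}\pi\|P\|_1\le n\|P\|_1,\qquad \sup|P'|\le\frac{n(n-1)}\pi\|P\|_1\le\frac{n^2}3\|P\|_1 .
\]
The first bound shows that $\int_C|P|\le4\vartheta n\|P\|_1=\|P\|_1/4$. Since $I_+=I_-+3b$, the second shows that
\[
\lambda\Bigl|\int_{I_+}P-\int_{I_-}P\Bigr|\le\lambda b^2n^2\|P\|_1=\frac12\|P\|_1 .
\]
Hence the linear functional
\[
\ell(P)=\int_CP-\lambda\Bigl(\int_{I_+}P-\int_{I_-}P\Bigr)
\]
satisfies $|\ell(P)|\le\frac34\|P\|_1\le\int_O|P|$. It thus defines a functional of norm at most one on a subspace of $L_1(O)$. By the Hahn--Banach theorem, there is a function $\chi\colon O\to[-1,1]$ with $\ell(P)=\int_O\chi P$ for all such $P$. Set $q=1+\chi$ on $O$. Then $\int_O(q-1)P=\ell(P)$ and $\int_C(q-1)P=-\ell(P)$, which proves \eqref{eq:match}.
\end{proof}

Wherever $q\ne0$, it has the sign of $\varrho$. We read $q/\varrho$ as zero elsewhere and define instance $v$ by
\begin{equation}\label{eq:instance}
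M_v=vv^\top-\sin^2\vartheta\cdot I_d,\qquad \frac{\mathrm d\zeta_v}{\mathrm d\omega}(s)=\frac1Z\cdot\frac{q(\varphi_v(s))}{\varrho(\varphi_v(s))},\qquad Z=\int\frac q\varrho\,w .
\end{equation}
Then $\|M_v\|\le1$ and $\rho_v(s)=\varrho(\varphi_v(s))$. The signed measure in \eqref{eq:mu} is $\mu_v=Z^{-1}q(\varphi_v)\,\omega$. We compare it with $\mu_0=Z^{-1}\omega$.

\begin{lemma}[Normalization]\label{lem:norm}
The number $Z$ is finite and positive. Moreover, $J^*$ does not depend on $v$, and
\[
J^*\ge\eps_n,\qquad 1/Z\le3J^*/n,\qquad \sup|q|/Z\le1,\qquad \mathrm d\zeta_v/\mathrm d\omega\le1/\eps_n .
\]
\end{lemma}
\begin{proof}
Let $I=I_+\cup I_-$ and $A=\int_I|q|w$. On $C$, we have $w\ge c_d(1-2d\vartheta^2)\ge0.9c_d$. Therefore
\[
A\ge1.8\,\lambda b\,c_d=0.9\,c_dn\ge n/3 .
\]
We use the identity $\varrho(\varphi)=\sin(\varphi-\vartheta)\sin(\varphi+\vartheta)$. On $I$, we have $b\le|\varphi-\vartheta|\le2b$ and $\vartheta\le\varphi+\vartheta\le3\vartheta$, so $b\vartheta/2\le|\varrho|\le6b\vartheta$. Since $b\vartheta=3\eps_n$, this gives
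\[
\frac A{18\eps_n}\le\int_I\frac q\varrho\,w\le\frac{2A}{3\eps_n}.
\]
On $O$, we have $\sin^2\varphi\ge\sin^22\vartheta\ge2\sin^2\vartheta$, so $\varrho\ge\frac12\sin^2\varphi\ge2\varphi^2/\pi^2$. Consequently,
\[
0\le\int_O\frac q\varrho\,w\le2\pi^2c_d\int_{2\vartheta}^\infty\frac{\mathrm d\varphi}{\varphi^2}=16\pi^2c_dn\le176A\le\frac A{3\eps_n}.
\]
Thus $A/(18\eps_n)\le Z\le A/\eps_n$. By \eqref{eq:mu}, $J^*=Z^{-1}\int|q|w\ge A/Z$. This yields both $J^*\ge\eps_n$ and $1/Z\le3J^*/n$. Next, $\sup|q|/Z\le18\eps_n\lambda/A=3/(16A)\le1$. Finally, the lower bounds above show that $|\varrho|\ge\eps_n$ on $I\cup O$, which bounds the density.
\end{proof}

\begin{lemma}[Each Query Is Almost Uninformative]\label{lem:flat}
For every $p$ and every $f\colon\Sph\to\RR^p$ with $\sup_s\|f(s)\|\le1$,
\[
\EE_{v\sim\omega}\Bigl\|\int f\ud\mu_v-\int f\ud\mu_0\Bigr\|^2\le\frac1N .
\]
\end{lemma}
\begin{proof}
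We use two standard facts \citep[Chapter 2]{atkinson2012}. First, $L_2(\omega)$ is the orthogonal sum of the spaces of spherical harmonics of degrees $k\ge0$, whose dimensions satisfy $N_k\ge\binom{k+d-2}{d-2}$. Second, by the Funk--Hecke formula, an integral operator with a bounded kernel $G(v^\top s)$ acts on degree $k$ as multiplication by
\[
\lambda_k=\int G(\sin\varphi)\,p_k(\sin\varphi)\,w(\varphi)\ud\varphi,
\]
where $p_k$ is the Gegenbauer polynomial of degree $k$ for $\Sph$, normalized by $p_k(1)=1$.

Take $G(\sin\varphi)=(q(\varphi)-1)/Z$. The operator then maps $f$ to the function $v\mapsto\int f\ud\mu_v-\int f\ud\mu_0$. By \eqref{eq:match}, $\lambda_k=0$ for $k<n-d$, and in particular $\int qw=1$. Computing the Hilbert--Schmidt norm and using Lemma~\ref{lem:norm}, we get
\[
\sum_kN_k\lambda_k^2=Z^{-2}\int(q-1)^2w\le Z^{-2}\int q^2w\le1 .
\]
For $k\ge n-d$, we have $N_k\ge\binom{n-2}{d-2}\ge(n/d)^{d-2}=N$. Hence $\lambda_k^2\le1/N$ for all $k$. We apply this operator bound to each coordinate of $f$ and sum over the coordinates.
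\end{proof}

We now complete the proof. Let $\val_0(\pi,f)=(\int h_\pi\ud\mu_0,\int f\ud\mu_0)$. By \eqref{eq:mu} and Lemma~\ref{lem:flat}, the first hypothesis of Lemma~\ref{lem:compare} holds with $\sigma^2=2/N$. For any fixed $h\colon\Sph\to[-1,1]$, Lemma~\ref{lem:norm} gives $\int h\ud\mu_0\le1/Z\le3J^*/n$. Lemma~\ref{lem:flat} and Markov's inequality then give
\begin{equation}\label{eq:fixed}
\PP_v\Bigl(\int h\ud\mu_v>\frac4nJ^*\Bigr)\le\frac{n^2}{\eps_n^2N}.
\end{equation}
Theorem~\ref{thm:main} follows from Lemma~\ref{lem:compare} with $\cG_v=\{\pi:\int h_\pi\ud\mu_v>4J^*/n\}$. \qed

\subsection{Proof of Theorem \ref{thm:mdp}}\label{pf:mdp}

We let the bandit reward drive a random walk. Take the instances \eqref{eq:instance} with $n=2d$, so that $N=2^{d-2}$, and denote their common optimal value by $\Gamma\in[\eps_n,1]$. Set
\[
K=\lceil n/\Gamma\rceil,\qquad H=(1-\gamma)^{-1}=\sqrt n\,K/\Gamma .
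\]
Both numbers are at most $\poly(d)$, and $n\le K\Gamma\le2n$.

A state is a pair $(j,s)$ with $j\in\{0,\dots,K\}$ and $s\in\Sph$. The component $s$ is drawn afresh from $\zeta_v$ at every step. If $j<K$, action $a$ moves $j$ to $j+1$ with probability $(1+a\rho_v(s))/2$, and to $\max\{j-1,0\}$ otherwise. The level $K$ is absorbing, and the reward is $\ind\{j=K\}$. The initial level is uniform on $\{0,\dots,K\}$ with probability $1/n$, and is $0$ otherwise.

The transition law is affine in $a\rho_v(s)$. Hence $Q^\pi((j,s),a)=\alpha_j+\beta_j\,a\,s^\top M_vs$ with $|\alpha_j|,|\beta_j|\le1$. This proves (b), with one block of features $(1,a\,ss^\top)$ for each level. Under $\nu_\pi$, the law of $s$ given $j$ is $\zeta_v$, so the density in (c) is at most $n(K+1)$.

Under a policy $\pi$, the levels $j_0,j_1,\dots$ form a Markov chain. It moves up from $j<K$ with probability $(1+c_j)/2$, where
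\[
c_j=\int h_\pi(j,\cdot)\ud\mu_v .
\]

\vspace{4pt}
\noindent{\bf Values of Policies.}
The policy $a=\operatorname{sign}\rho_v(s)$ has $c_j=\Gamma$ for all $j$. The expected increment of the level is then at least $\Gamma$ before absorption. So the absorption time $t_K$ has mean at most $K/\Gamma$, and
\[
J^*\ge\EE\gamma^{t_K}\ge1-\EE t_K/H\ge1-n^{-1/2}.
\]
This proves (a). Now suppose that $c_j\le4\Gamma/n$ for all $j$. Then $\EE[j_{t+1}^2-j_t^2\,|\,j_t]\le1+8K\Gamma/n\le17$. Starting from level $0$, we get $\PP(j_t=K)\le17t/K^2$. Therefore
\[
J(\pi)\le\frac1n+\frac{17H}{K^2}\le\frac{18}{\sqrt n}\le\frac{13}{\sqrt d}.
\]
By \eqref{eq:fixed} and a union bound over the levels, a fixed policy has value above $13/\sqrt d$ with probability at most $\alpha=Kn^2/(\eps_n^2N)$.

\vspace{4pt}
\noindent{\bf Values of Queries.}
For $c\in[-1,1]^K$, let $P_c$ be the transition matrix of the level chain. Then $J(\pi)=\Psi(c)$, where
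\[
\Psi(c)=H^{-1}z_0^\top(I-\gamma P_c)^{-1}z_K .
\]
Here $z_0$ is the initial law of the level and $z_K$ is the indicator of level $K$. The function $\Psi$ does not depend on $v$. In the $\ell_\infty$ operator norm, the inverse has norm $H$, and the affine map $c\mapsto P_c$ is $1$-Lipschitz. Differentiating the inverse gives
\[
|\Psi'(c)[y]|\le H\|y\|_\infty,\qquad |\Psi''(c)[y,y']|\le2H^2\|y\|_\infty\|y'\|_\infty .
\]
By the chain rule, $D(\pi,f)=\sum_{j<K}\partial_j\Psi(c)\,y_j$, where $y_j=\int f(j,\cdot)\ud\mu_v$.

Define $c_j^0$, $y_j^0$, and $\val_0$ by replacing $\mu_v$ with $\mu_0$ in these formulas. Both measures have total variation at most one, so $c_j,c_j^0,y_j,y_j^0$ all have norm at most one. Testing against unit vectors and using the derivative bounds, we obtain
\[
\|\val_v(\pi,f)-\val_0(\pi,f)\|\le4H^2\max_{j<K}\max\bigl\{|c_j-c_j^0|,\|y_j-y_j^0\|\bigr\}.
\]
By Lemma~\ref{lem:flat}, the left-hand side has mean square at most $\sigma^2=32H^4K/N$. Lemma~\ref{lem:compare} bounds the probability in the theorem by $\sigma\sqrt T/\tau+T\alpha\le\poly(d)\,2^{-d/8}$. \qed

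\subsection{Proof of Theorem \ref{thm:forever}}\label{pf:forever}

Let $d=256$ and $k=255$. Let $s_1,\dots,s_k$ be the first $k$ standard basis vectors, and let $s_0=(1,\dots,1)/16$. Set $\zeta(s_0)=1/2$ and $\zeta(s_i)=1/(2k)$ for $i\ge1$. The only nonzero rewards are $r(s_i,1)=1$ for $i\ge1$ and $r(s_0,-1)=r_0$, where $r_0\in(0,1]$ is chosen below. We show that learning the states $s_1,\dots,s_k$ raises $y(s_0)$ so quickly that the total corrective gradient from $s_0$ remains small.

Write $y_t=y(\cdot\,;W_t)$. For both kinds of gradient, the update \eqref{eq:sgd} has the form
\[
\hat g_t=\sum_{i=1}^kc_{t,i}\nabla_Wy(s_i;W_t)-c_{t,0}\nabla_Wy(s_0;W_t),
\]
where all the coefficients are nonnegative and $\sum_{i\ge1}c_{t,i}\le1$. With $\EE_t$ denoting expectation given the past,
\[
\EE_tc_{t,i}=\frac{\sig'(y_t(s_i))}{2k}\quad(i\ge1),\qquad \EE_tc_{t,0}=\frac{r_0\sig'(y_t(s_0))}2 .
\]
Let $\alpha_{t,i}=\sum_{l<t}\eta_lc_{l,i}$ and $U_t=\sum_{i\ge1}\alpha_{t,i}$. These sequences are nondecreasing in $t$.

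\vspace{4pt}
\noindent{\bf Initialization.}
For $i\ge1$, call neuron $j$ \emph{$i$-good} if initially $u_j^\top s_0>0$ and $u_j^\top s_i>\varsigma\bar\alpha$. The two Gaussian variables are positively correlated, so both are positive with probability greater than $1/4$. We can therefore fix an absolute constant $\bar\alpha\in(0,1]$ such that each neuron is $i$-good with probability at least $1/4$. By Hoeffding's inequality, at least $m/5$ neurons are $i$-good for every $i$, except with probability $ke^{-m/200}$. Choose $m_0$ so that this is at most $\delta/3$.

Also $\EE\,y_0(s)^2\le1/(2d)$ for each of the $d$ states. Hence $\max_{i\ge0}|y_0(s_i)|\le Y:=\sqrt{2/\delta}$, except with probability $\delta/4$. We condition on an initialization with both properties and set $C_0=e^{Y+2}$.

\vspace{4pt}
\noindent{\bf Bounds on the Network.}
Suppose that $\alpha_{t,0}\le\bar\alpha$. Since $s_1,\dots,s_k$ are orthonormal, each of the $2m$ preactivations at $s_i$ has changed by at most $(\alpha_{t,i}+\alpha_{t,0})/\sqrt m$. Therefore
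\begin{equation}\label{eq:yi}
|y_t(s_i)|\le Y+2+2\alpha_{t,i},\qquad i\ge1 .
\end{equation}
Only updates from $s_0$ can decrease $u_j^\top s_i$, and they do so by at most $\bar\alpha/\sqrt m\le\varsigma\bar\alpha$ in total. So an $i$-good neuron has been active at $s_i$ throughout. As $s_i^\top s_0=1/16$, the change in $u_j^\top s_0$ is at least
\[
\frac1{\sqrt m}\Bigl(\frac1{16}\sum_{i:\ j\text{ is $i$-good}}\alpha_{t,i}-\alpha_{t,0}\Bigr).
\]
The sum is empty unless $u_j^\top s_0>0$ initially. Hence the same lower bound holds for the change in $\relu(u_j^\top s_0)$. Meanwhile, only updates from $s_0$ can increase $u_j'^\top s_0$, and they do so by at most $\alpha_{t,0}/\sqrt m$. Summing over $j$ and using $1/80\ge3/k$, we get
\begin{equation}\label{eq:y0}
y_t(s_0)\ge-Y-2+U_t/80\ge-Y-2+3U_t/k .
\end{equation}

\vspace{4pt}
\noindent{\bf A Supermartingale.}
We have $e^{-|y|}/4\le\sig'(y)\le e^{-y}$. While $\alpha_{t,0}\le\bar\alpha$, the bounds \eqref{eq:yi} and \eqref{eq:y0} and Jensen's inequality give
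\begin{equation}\label{eq:drift}
\EE_t[U_{t+1}-U_t]\ge\frac{\eta_te^{-2U_t/k}}{8C_0},\qquad \EE_t[\alpha_{t+1,0}-\alpha_{t,0}]\le\frac{\eta_tr_0C_0}2\,e^{-3U_t/k}.
\end{equation}
Since $0\le U_{t+1}-U_t\le1$, we also have $e^{-U_t/k}-e^{-U_{t+1}/k}\ge e^{-U_t/k}(U_{t+1}-U_t)/(2k)$. It follows that
\[
\alpha_{t,0}+8kC_0^2r_0\,e^{-U_t/k},
\]
stopped when $\alpha_{t,0}$ first exceeds $\bar\alpha$, is a nonnegative supermartingale. By the maximal inequality, it is ever stopped with probability at most $8kC_0^2r_0/\bar\alpha$. Choose $r_0=\delta\bar\alpha/(24kC_0^2)$, which depends only on $\delta$.

With probability at least $1-\delta$, the bounds \eqref{eq:y0} and \eqref{eq:drift} now hold for all $t$. On this event, $U_t\to\infty$ almost surely. Indeed, if $U_t$ were bounded, then \eqref{eq:drift} would give $\sum_t\EE_t[U_{t+1}-U_t]=\infty$. For increments in $[0,1]$, the conditional Borel--Cantelli lemma would then force $U_t\to\infty$. By \eqref{eq:y0}, we conclude that $y_t(s_0)\to\infty$. \qed

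\appendix

\section{Proof of Auxiliary Results}

\subsection{Proof of Corollary \ref{cor:tight}}\label{pf:tight}

(i) Let $n=\lfloor(48\eps)^{-1/4}\rfloor$. Then $\eps_n\ge\eps$ and $d^2\le n\le\eps^{-1/4}$. Since $\eps^{-1/20}\ge50^{9/20}\ge2\cdot48^{1/4}$, we also have $n\ge\eps^{-1/5}$. Hence $N\ge n^{(d-2)/2}\ge\eps^{-(d-2)/10}$. The right-hand side of \eqref{eq:main} is then at most
\[
\sqrt2\,\eps^{(d-8)/80}+\eps^{(3d-108)/40}\le3\sqrt\eps .
\]
This bounds an average over $v$, so it also holds for some fixed $v$.

(ii) Let $\eta=\eps/16$. An $\eta$-net partitions $\Sph$ into $p\le(3/\eta)^d=(48/\eps)^d$ cells of diameter at most $2\eta$. In the first round, let $f_1(s)\in\RR^p$ be the indicator vector of the cell containing $s$. The answer estimates $\mu(E)$ for each cell $E$, with an error $z_E$ satisfying $\EE|z_E|\le\tau$. Let $\pi_2$ play the sign of the estimate on each cell.

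The function $\rho$ is $2$-Lipschitz. If it changes sign on a cell, then $|\rho|\le4\eta$ there. Such cells contribute at most $8\eta$ to $J^*-J(\pi_2)$ in total. On any other cell, a wrong sign costs $2|\mu(E)|$ and occurs only if $|\mu(E)|\le|z_E|$. Therefore $\EE[J^*-J(\pi_2)]\le8\eta+2p\tau\le\eps$. \qed

\subsection{Proof of Proposition \ref{prop:npg}}\label{pf:npg}

Let $R=3\sqrt d$ and $\psi(s)=\nabla_Wy(s;W_0)$. Since $y(\cdot\,;W_0)=0$, the score at $W_0$ is $a\psi(s)/2$. Thus $F=\EE_\zeta[\psi\psi^\top]/4$ and $g=\EE_\zeta[\rho\psi]/2$, and
\begin{equation}\label{eq:ls}
\EE_\zeta(\psi^\top\Delta-\rho)^2=4(\Delta^\top F\Delta-\Delta^\top g)+\EE_\zeta\rho^2 .
\end{equation}
Let $\Delta^*$ have the block $Mu_j/(\kappa_d\sqrt m\,\|u_j\|)$ in the position of $u_j$, and zero in the position of $u_j'$. By \eqref{eq:kappa}, $\|\Delta^*\|\le R$. Moreover, $\psi(s)^\top\Delta^*$ is an average of $m$ independent variables that have mean $\rho(s)$ and are bounded by $R$. Its mean squared error is therefore at most $R^2/m$. Comparing $\hat\Delta$ with $\Delta^*$ in \eqref{eq:npg} and \eqref{eq:ls}, we obtain
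\begin{equation}\label{eq:fit}
\EE\,\EE_\zeta(\psi^\top\hat\Delta-\rho)^2\le R^2/m+8(R^2+R)\tau\le R^2/m+16R^2\tau .
\end{equation}

Next fix $s$, and let $X$ be the number of the $2m$ units whose activation at $s$ differs between $W_0$ and $W_1$. By the Cauchy--Schwarz inequality, $|y(s;W_1)-\psi(s)^\top\hat\Delta|\le R\sqrt{X/m}$. A unit can change only if its initial preactivation is at most $m^{-1/3}$ in absolute value, or if its block of $\hat\Delta$ has norm above $m^{-1/3}$. The first event has probability at most $2\sqrt d\,m^{-1/3}$. The second holds for at most $R^2m^{2/3}$ units. Hence $\EE X/m\le13d\,m^{-1/3}$. Together with \eqref{eq:fit}, this gives
\[
\EE\,\EE_\zeta|y(s;W_1)-\rho(s)|\le11d\,m^{-1/6}+3\sqrt{d/m}+12\sqrt{d\tau}\le14d\,m^{-1/6}+12\sqrt{d\tau}.
\]

Finally, write $y=y(s;W_1)$ and $\rho=\rho(s)$. The loss at $s$ is $2|\rho|\sig(-\beta y\operatorname{sign}\rho)$. If $|y-\rho|\ge|\rho|/2$, it is at most $4|y-\rho|$. Otherwise it is at most $2|\rho|e^{-\beta|\rho|/2}\le2/\beta$. Taking expectations proves the proposition. \qed

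\end{document}
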